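# A Complete Classification of Confusion-Matrix Guarantees under Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bressan et al. (2026) determined which sets of false-positive/false-negative guarantees can be boosted to strong learning. We solve the corresponding problem for any finite number $k$ of labels, any set $Z$ of confusion matrices, and any target set $Z'$. Each $Z$ determines a finite family $\mathcal K(Z)$ of simplicial complexes on the labels, and $Z$ can be boosted to $Z'$ exactly when $\mathcal K(Z)\subseteq\mathcal K(Z')$. Every downward-closed family occurs, so this gives the entire boosting hierarchy. The binary dichotomy is a special case, but its convex-hull criterion does not extend: for $k\ge3$, a boostable guarantee can have a trivial convex hull. Our booster needs no information about $Z$ and tolerates any failure probability below one. We also show that confidence can be amplified without knowledge of $Z$ exactly when the failure probability is below $1/k$. For two labels this raises the known threshold from $1/3$ to the optimal $1/2$, answering a question of Bressan et al.

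## 1 Introduction

A classifier that chooses among several diagnoses is judged by which diagnoses it confuses and how often. Requirements on cost, precision or recall all ask that its confusion matrix lie in some set $Z$. This set need not be convex. For instance, a learner may promise to err on only one class, without saying in advance which one.

For two labels, Bressan et al. [2] studied guarantees given by a set of upper bounds on the false-positive and false-negative errors. They proved that such a guarantee is boostable if its closed convex hull avoids the region $\mathcal C=\{z\in[0,1]^2:\sqrt{z_1}+\sqrt{z_2}\ge1\}$, and that random guessing achieves it otherwise. With more labels, a guarantee can beat random guessing without implying strong learning [1, 3]. A full answer must therefore compare arbitrary pairs of guarantees:

> *For which sets $Z,Z'$ of confusion matrices can every $Z$-learner be turned into a $Z'$-learner?*

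Our main result answers this question in terms of lists. Suppose that each instance comes with a list containing its label, and that we predict by rolling a die chosen according to the list. Some families of lists make it possible to meet $Z$ in this way. We show that these families determine everything that $Z$ implies.

The same construction gives three further results: a booster with no parameters, the exact threshold for confidence amplification, and a combinatorial description of the classes that have a $Z$-learner.

### 1.1 Main Results

Let $\mathcal Y=[k]$ with $k\ge2$, and let $\mathcal X$ be infinite. We take $\mathcal X$ countable only to avoid questions of measurability. A hypothesis is a map $h:\mathcal X\to\Delta_{\mathcal Y}$. As in [2], a booster may read the prediction probabilities $h(x)$. For a target $f$ and a distribution $\mathcal D$, the *confusion matrix* of $h$ is
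$$M_{\mathcal D,f}(h)(i,j)=\mathbb E_{x\sim\mathcal D}\big[h(x)_i\,\mathbb I\{f(x)=j\}\big].$$
It is a distribution on $\mathcal Y^2$, and a *guarantee* is a nonempty set of such distributions. All norms and distances are entrywise $\ell_1$.

**Definition 1 ($Z$-learner).** An algorithm $\mathcal A$ is a *$(\delta_0,Z)$-learner* for $\mathcal F\subseteq\mathcal Y^{\mathcal X}$ if for each $\epsilon>0$ there is $m_0(\epsilon)$ with the following property. For all $f\in\mathcal F$ and all $\mathcal D$, if $S$ consists of at least $m_0(\epsilon)$ i.i.d. points from $\mathcal D$ labeled by $f$, then
$$\Pr\big[\operatorname{dist}(M_{\mathcal D,f}(\mathcal A(S)),Z)\le\epsilon\big]\ge1-\delta_0 .$$
It is a *$Z$-learner* if it is a $(\delta_0,Z)$-learner for every $\delta_0>0$.

Only the closure of $Z$ matters, so we assume that guarantees are closed. PAC learning is the guarantee consisting of all diagonal matrices.

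A guarantee is *monotone* if, for some closed $E\subseteq[0,1]^{k(k-1)}$, it consists of the matrices whose off-diagonal part is dominated by a point of $E$. The guarantees of [2] are the monotone ones with $k=2$. Their error tolerance agrees with ours up to a constant factor, since excess error mass can be moved to the diagonal.

**Definition 2 (Boostable and trivial guarantees).** $Z$ is *boostable to $Z'$* if there is an oracle algorithm $B$ such that, for every class $\mathcal F$ and every $Z$-learner $\mathcal A$ for it, $B^{\mathcal A}$ is a $Z'$-learner for $\mathcal F$. We call $Z$ *boostable* if it is boostable to PAC learning. We call it *trivial* if for each $q\in\Delta_{\mathcal Y}$ some $p\in\Delta_{\mathcal Y}$ satisfies $pq^\top\in Z$.

A trivial guarantee is met for every class by estimating the label marginal $q$ and guessing at random.

A *complex* is a nonempty family $K$ of nonempty subsets of $\mathcal Y$ that is closed under taking nonempty subsets. Its members are the possible lists. A *profile* on $K$ is a distribution $Q$ on the pairs $(J,j)$ with $j\in J\in K$. Write $q_J=Q(J,\cdot)\in\mathbb R^k$. Given *dice* $P=(p_J)_{J\in K}$ with $p_J\in\Delta_{\mathcal Y}$, set
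$$P\circ Q=\sum_{J\in K}p_Jq_J^\top,\qquad C_Q=\{P\circ Q: P\text{ a choice of dice}\}.$$
The polytope $C_Q$ consists of the confusion matrices available to a predictor that sees only the list.

**Definition 3 (Attainable complexes).** $\mathcal K(Z)$ is the family of complexes $K$ such that $Z\cap C_Q\ne\emptyset$ for every profile $Q$ on $K$.

**Theorem 4 (Classification of guarantees).** *For any guarantees $Z,Z'$, the following are equivalent.*

1. *$Z$ is boostable to $Z'$.*
2. *Every class that has a $Z$-learner has a $Z'$-learner.*
3. *$\mathcal K(Z)\subseteq\mathcal K(Z')$.*

*Moreover, a family of complexes equals $\mathcal K(Z)$ for some $Z$ if and only if it is closed under taking subcomplexes.*

Up to mutual boostability, guarantees therefore form a finite distributive lattice. When the target is PAC learning, the condition involves only pairs of labels.

**Corollary 5.** *$Z$ is boostable if and only if, for every two labels $a\ne b$, there is $q\in\Delta_{\{a,b\}}$ such that $pq^\top\notin Z$ for all $p\in\Delta_{\mathcal Y}$. In particular, for $k=2$ every guarantee, monotone or not, is either boostable or trivial.*

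For monotone binary guarantees this is the main theorem of [2] (see Appendix A.5). In that case a set and its convex hull behave alike. With three or more labels they do not.

**Proposition 6 (The role of convexity).**

1. *If $Z$ is convex, then $\mathcal K(Z)$ consists of the subcomplexes of $K_Z=\{J\neq\emptyset:\forall q\in\Delta_J\ \exists p,\ pq^\top\in Z\}$. Hence there are at most $2^{2^k}$ inequivalent convex guarantees.*
2. *There are $2^{2^{\Omega(k^2)}}$ inequivalent monotone guarantees.*
3. *For each $k\ge3$, some monotone guarantee is boostable and has a trivial convex hull.*

Every possible conversion can be carried out without knowing the weak guarantee.

**Theorem 7 (Adaptive boosting).** *For each $Z'$ there is an algorithm $B$, depending only on $k$ and $Z'$, with the following property. If $\mathcal K(Z)\subseteq\mathcal K(Z')$, $\delta_0<1$, and $\mathcal A$ is a $(\delta_0,Z)$-learner for $\mathcal F$, then $B^{\mathcal A}$ is a $Z'$-learner for $\mathcal F$. For fixed $k$, the number of oracle calls is polylogarithmic in the sample size.*

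In confidence amplification the target is unknown as well. For $k=2$, amplification was proved in [2] for $\delta_0<1/3$, and the authors asked whether this restriction is inherent.

**Theorem 8 (Confidence threshold).** *Fix $\delta_0\in(0,1)$. There is a single algorithm that, for all $Z$ and $\mathcal F$, turns every $(\delta_0,Z)$-learner into a $\operatorname{conv}(Z)$-learner if and only if $\delta_0<1/k$. The impossibility holds already for convex monotone guarantees.*

Finally, say that $\mathcal F$ *shatters* a complex $K$ if for every $\ell$ there are points $(x_{J,t})_{J\in K,\,t\le\ell}$, not necessarily distinct, on which $\mathcal F$ realizes every choice of labels $y_{J,t}\in J$.

**Theorem 9 (Learnable classes).** *A class has a $Z$-learner if and only if every complex that it shatters belongs to $\mathcal K(Z)$.*

**Technical challenges.** The booster of [2] finds a line separating the guarantee from random guessing, and boosts the corresponding cost. By Proposition 6(3), no fixed linear cost can play this role in general. We instead exploit any statistical dependence between a weak prediction and the label.

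Lists also cannot be examined one at a time. A nonconvex guarantee may be achievable by dice on each of two lists separately, and yet not on a mixture of them. We therefore run one boosting process for each set of labels, and query the learner on mixtures of their distributions.

### 1.2 Related Work

The closest works are [2] and its predecessor [1]. The latter determines the multiclass thresholds for a single cost. For multi-objective guarantees, which are convex and monotone, it introduces attainability by dice on a set of labels and boosts to list learners. The introduction of its arXiv version leaves a complete taxonomy open. The use of lists and dice, and the idea of judging a guarantee by the label sets in $K_Z$, are due to [1]. The joint condition of Definition 3 is what we add in order to treat arbitrary guarantees.

Mukherjee and Schapire [4] study linear weak-learning conditions for multiclass boosting. Brukhim et al. [3] boost by eliminating labels, and relate weak learning to list learning. Our product potential adapts the bipartite version of RankBoost [5]. Exploiting dependence on a rebalanced distribution goes back to the analysis of decision trees by Kearns and Mansour [6]. Generalization follows from sample compression [7], and the use of centerpoints for amplification comes from [2].

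For finite label sets, Theorem 9 extends the shattering characterizations of multiclass learning [8] and list learning [9]. Its proof builds weak predictors from a consistency test, as Helmbold and Warmuth [10] do.

## 2 Preliminaries

Let $d=k2^{k-1}$ be the number of pairs $(J,j)$ with $j\in J\subseteq\mathcal Y$. By the triangle inequality,
$$\|P\circ Q-P\circ Q'\|\le\|Q-Q'\|.\tag{1}$$
The *gap* of a complex is $g_Z(K)=\max_Q\operatorname{dist}(C_Q,Z)$, where $Q$ ranges over profiles on $K$. By compactness, $K\in\mathcal K(Z)$ exactly when $g_Z(K)=0$. The *margin* $\gamma(Z)$ is the least positive gap, or $1$ if there is none. It is positive because there are finitely many complexes.

For $\alpha\in(0,1)$, a *grid profile* is one whose entries are multiples of $1/\lceil d/\alpha\rceil$. There are at most $G=(\lceil d/\alpha\rceil+1)^d$ of them. Rounding entries up or down turns any profile into a grid profile within distance $\alpha$, and leaves zero entries at zero.

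The *miss probability* of a list function $L:\mathcal X\to K$ is $\operatorname{miss}(L)=\Pr_{x\sim\mathcal D}[f(x)\notin L(x)]$.

## 3 Adaptive Boosting

The booster first learns a list function whose complex is attainable, and then chooses dice. The first step uses neither $Z$ nor $Z'$. For a sample of size $m$ and parameters $\alpha,n,s$, put
$$T=2^k\big(1+\lfloor k\alpha^{-2}\ln m\rfloor\big),\qquad N=(T+1)G .$$

**Theorem 10 (Boosting to lists).** *Let $\mathcal A$ be a $(\delta_0,Z)$-learner for $\mathcal F$, and let $S$ be an i.i.d. sample of size $m$ labeled by $f\in\mathcal F$. Suppose $s\ge m_0(\alpha)$ and $m\ge2(Ts+d)$. Algorithm 1 makes at most $Nn$ calls and returns a complex $K$ and a map $L:\mathcal X\to K$ such that:*

1. *With probability at least $1-N\delta_0^n$, we have $g_Z(K)\le4\alpha$. This implies $K\in\mathcal K(Z)$ when $4\alpha<\gamma(Z)$.*
2. *For $H=4^kk^2Nn$ and any $\delta\in(0,1)$, with probability at least $1-\delta$,*
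$$\operatorname{miss}(L)\le\frac2m\Big((Ts+d)\ln m+T\ln(H+1)+k+\ln\frac1\delta\Big).\tag{2}$$

We now describe the state of the algorithm. Let $V$ be the set of labels in $S=(x_i,y_i)_{i\le m}$. For each $j\in J\subseteq V$ we keep a score $F_{J,j}:\mathcal X\to\mathbb R$, initially zero. Define
$$W_{J,j}=\sum_{i:\,y_i=j}e^{-F_{J,j}(x_i)},$$
and let $\mathcal D_{J,j}$ give weight $e^{-F_{J,j}(x_i)}/W_{J,j}$ to each example with $y_i=j$. A set $J$ is *resolved* if $\prod_{j\in J}W_{J,j}<1$. The *current complex* $K$ consists of the nonempty subsets of $V$ that contain no resolved set.

A test $\varphi:\mathcal X\to[0,1]$ is *informative* if, for some $J\in K$ and $j,j'\in J$,
$$\mathbb E_{\mathcal D_{J,j}}\varphi-\mathbb E_{\mathcal D_{J,j'}}\varphi\ge\alpha .$$
The corresponding *update* adds $2\alpha\varphi$ to $F_{J,j}$ and subtracts it from $F_{J,j'}$. Singletons are never updated and never resolved, so $K$ is indeed a complex.

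With $\theta_{J,j}=\min_{i:\,y_i=j}F_{J,j}(x_i)$, the *current list function* is
$$L(x)=\{j\in V: F_{J,j}(x)\ge\theta_{J,j}\text{ for all }J\subseteq V\text{ containing }j\},\tag{3}$$
where an empty list is replaced by $\{\min V\}$. The *tests of a hypothesis* $h$ are the maps $x\mapsto\sum_{i\in U}h(x)_i$ for $U\subseteq\mathcal Y$.

> **Algorithm 1: Boosting to lists**
>
> **Input:** sample $S$; learner $\mathcal A$; parameters $\alpha,n,s$.
>
> 1. For each grid profile $Q$ on the current complex, form $\mathcal D_Q=\sum_{J,j}Q(J,j)\mathcal D_{J,j}$. Make a *batch* of $n$ independent calls to $\mathcal A$, each on $s$ i.i.d. examples from $\mathcal D_Q$.
> 2. If some returned hypothesis has an informative test, perform one such update and go to step 1.
> 3. Otherwise return the current $K$ and $L$.

The first lemma shows that a resolved set never appears inside a list, and that only a few updates are possible.

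**Lemma 11.** *Any sequence of updates has length at most $T$. At all times, $L(x)\in K$ for every $x\in\mathcal X$, and $y_i\in L(x_i)$ for every $i$.*

**Lemma 12.** *Suppose that, given random seeds independent of $S$, each update $(J,j,j',\varphi)$ is determined by one of $H$ tags and a tuple of $s$ examples of $S$. If $m\ge2(Ts+d)$, then (2) holds with probability at least $1-\delta$.*

When the algorithm stops, the weak learner behaves like a collection of dice. To see this, for a hypothesis $h$ let $P^h$ be the dice $p^h_J=\mathbb E_{\mathcal D_{J,\min J}}h$. If $h$ has no informative test, then for all $j\in J\in K$ the distribution $\mathbb E_{\mathcal D_{J,j}}h$ is within total variation distance $\alpha$ of $p^h_J$. Since $M_{\mathcal D_Q,f}(h)=\sum_{J,j}Q(J,j)(\mathbb E_{\mathcal D_{J,j}}h)e_j^\top$, we obtain
$$\|M_{\mathcal D_Q,f}(h)-P^h\circ Q\|\le2\alpha.\tag{4}$$
A successful call in the last round thus shows that $C_Q$ is close to $Z$.

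The next lemma turns lists into predictions. For dice $P$, let $h_P(x)=p_{L(x)}$.

**Lemma 13.** *Given $L:\mathcal X\to K$ and $m$ fresh examples, one can compute a profile $\widehat Q$ on $K$ such that, with probability at least $1-\delta$, all dice $P$ satisfy*
$$\|M_{\mathcal D,f}(h_P)-P\circ\widehat Q\|\le2\operatorname{miss}(L)+d\sqrt{\frac{\ln(2d/\delta)}{2m}}.$$

The proofs of these statements and of Theorem 7 are in Appendix A.1.

**A remark on complexity.** We treat $k$ as fixed, and the grid is doubly exponential in $k$. If $Z$ is known, each round needs only one profile, namely one attaining $g_Z(K)$. By (4), $\alpha=\gamma(Z)/4$ then suffices, which gives $O(k2^k\gamma(Z)^{-2}\log m)$ batches. We make no claim about the time needed to optimize over an arbitrary guarantee.

**Comparison with binary boosting.** For a monotone binary guarantee, margin at least $\gamma$ in the sense of [2] means that some $w\in[0,1]$ satisfies
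$$wM(1,2)+(1-w)M(2,1)\le w(1-w)-\gamma\qquad\text{for all }M\in Z.\tag{5}$$
The algorithm of [2] finds $w$ by binary search and restarts boosting at each step, using $O(\gamma^{-2}\log m\log(1/\gamma))$ calls. Our scores do not depend on $w$, so the search needs no restarts. This recovers the call count of AdaBoost.

**Proposition 14.** *Let $k=2$ and suppose that (5) holds for a known $\gamma>0$ and an unknown $w$. If every call returns a hypothesis within distance $\gamma/6$ of $Z$, then $72\gamma^{-2}\ln m+\log_2(1/\gamma)+2$ calls suffice to find a classifier consistent with $S$.*

## 4 Confidence Boosting

We use the following classical result.

**Theorem 15 (Centerpoint theorem [11]).** *For any multiset of $n$ points in $\mathbb R^r$, there is a point, called a centerpoint, that lies in every convex set containing more than $rn/(r+1)$ of them.*

In [2] the theorem is applied to error vectors. These have dimension $k(k-1)$, which for $k=2$ gives the threshold $1/3$. We apply it after Algorithm 1 has stopped. By (4), the hypotheses are then approximately dice, and dice have dimension only $k-1$.

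> **Algorithm 2: Confidence boosting with dice**
>
> 1. Run Algorithm 1 to obtain $K$ and $L$. Compute $\widehat Q=(\widehat q_J)$ by Lemma 13, and put $a_J=\|\widehat q_J\|$.
> 2. For each $J$ with $a_J>0$, round $\widehat q_J/a_J$ to a grid point $\tilde q_J\in\Delta_J$. Take the last-round batch $h_1,\dots,h_n$ for the profile that is concentrated on $J$ with label distribution $\tilde q_J$.
> 3. Let $p_J$ be a centerpoint of $p_J^{h_1},\dots,p_J^{h_n}$ in the affine hull of $\Delta_{\mathcal Y}$. If $a_J=0$, let $p_J$ be any die.
> 4. Return $h_P$.

Each $p_J$ is a die because $\Delta_{\mathcal Y}$ is convex.

**Lemma 16.** *Under the assumptions of Theorem 10, let $\delta_0<1/k$. With probability at least $1-Ne^{-2n(1/k-\delta_0)^2}$, the dice of Algorithm 2 satisfy $\operatorname{dist}(P\circ\widehat Q,\operatorname{conv}(Z))\le4\alpha$.*

Lemma 16 and both directions of Theorem 8 are proved in Appendix A.2.

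**Discussion.** Algorithm 2 queries the learner on reweighted distributions. It is more expensive than the amplifier of [2], which remains preferable when $k=2$ and $\delta_0<1/3$. The obstruction at $1/k$ comes from not knowing the target. For a known target, Theorem 7 allows every $\delta_0<1$.

## 5 Lower Bound

For a complex $K$, partition $\mathcal X$ into infinite sets $(\mathcal X_J)_{J\in K}$ and define
$$\mathcal F_K=\{f: f(\mathcal X_J)\subseteq J\text{ for all }J\in K\}.$$
This class shatters $K$. Its lists are known in advance, while the labels within a list are unconstrained.

**Theorem 17.**

1. *If $K\in\mathcal K(Z)$, then $\mathcal F_K$ has a $Z$-learner.*
2. *If a class shatters $K$ and has a $(\delta_0,Z)$-learner for some $\delta_0<1$, then $K\in\mathcal K(Z)$.*

The proof is in Appendix A.3. The theorem shows that $\mathcal F_K$ has a $Z$-learner exactly when $K\in\mathcal K(Z)$, which gives the implication $2\Rightarrow3$ in Theorem 4. Theorem 7 gives $3\Rightarrow1$, and $1\Rightarrow2$ is immediate. The last assertion of Theorem 4 is proved in Appendix A.5.

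## A Technical Claims

### A.1 Missing Proofs of Section 3

**Proof of Lemma 11.** By Hoeffding's lemma, $\mathbb E e^{\lambda\varphi}\le e^{\lambda\mathbb E\varphi+\lambda^2/8}$ for $\varphi\in[0,1]$. An update of $J$ therefore multiplies $\prod_{j\in J}W_{J,j}$ by
$$\mathbb E_{\mathcal D_{J,j}}e^{-2\alpha\varphi}\cdot\mathbb E_{\mathcal D_{J,j'}}e^{2\alpha\varphi}\le e^{-2\alpha^2+\alpha^2}=e^{-\alpha^2}.$$
The product starts at most $m^k$. So $J$ is resolved after at most $1+\lfloor k\alpha^{-2}\ln m\rfloor$ updates, and it is not updated afterwards. Summing over $J$ gives the bound $T$.

The definition of $\theta_{J,j}$ gives $y_i\in L(x_i)$. Updates preserve the identity $\sum_{j\in J}F_{J,j}\equiv0$. If $J$ is resolved, then $e^{-\theta_{J,j}}\le W_{J,j}$ implies $\sum_{j\in J}\theta_{J,j}>0$. Hence, for each $x$, some $j\in J$ has $F_{J,j}(x)<\theta_{J,j}$, and the set in (3) does not contain $J$. The default list is a singleton, so it also belongs to $K$. ∎

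**Proof of Lemma 12.** Fix the seeds. The function $L$ is described by $V$, by at most $T$ updates, and by the index of an example attaining each $\theta_{J,j}$. With $\kappa=Ts+d$, there are at most $2^k(H+1)^Tm^\kappa$ descriptions.

Each description defines, through (3), a list function that depends on at most $\kappa$ named examples. At least $m/2$ other examples are independent of it. The probability that it has miss probability above $\beta$ and yet misses none of them is at most $e^{-\beta m/2}$. By Lemma 11, $L$ misses no example, so a union bound gives (2). ∎

**Proof of Theorem 10.** By Lemma 11 there are at most $T+1$ rounds, and hence at most $N$ batches. A call is *good* if its confusion matrix under the queried distribution is within $\alpha$ of $Z$. Each $\mathcal D_Q$ is a distribution on $\mathcal X$ labeled by $f$. So, given the past, the calls in a batch are independent and each is good with probability at least $1-\delta_0$. Thus every batch contains a good call, except with probability $N\delta_0^n$.

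Assume this event. Let $Q$ be any profile on the final $K$, let $Q'$ be a grid profile within $\alpha$ of it, and let $h$ come from a good call for $Q'$ in the last round. By (1) and (4),
$$\operatorname{dist}(P^h\circ Q,Z)\le\alpha+2\alpha+\alpha.$$
This proves item 1.

For item 2, draw the seeds of all $Nn$ potential calls in advance. An update is determined by the $s$ examples passed to $\mathcal A$ and by a tag consisting of the call number and $(U,J,j,j')$. Lemma 12 applies. ∎

**Proof of Lemma 13.** Let $f'(x)=f(x)$ if $f(x)\in L(x)$, and $f'(x)=\min L(x)$ otherwise. The law $Q$ of $(L(x),f'(x))$ is a profile on $K$. The matrix $M_{\mathcal D,f'}(h_P)$ equals $P\circ Q$ and is within $2\operatorname{miss}(L)$ of $M_{\mathcal D,f}(h_P)$.

Let $\widehat Q$ be the empirical version of $Q$. Hoeffding's inequality for its at most $d$ entries gives $\|\widehat Q-Q\|\le d\sqrt{\ln(2d/\delta)/(2m)}$ with probability at least $1-\delta$. Now apply (1). ∎

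**Proof of Theorem 7.** Split the sample into two halves of size $m$, discarding one example if necessary. Run Algorithm 1 on the first half with
$$n=\lceil\ln m\rceil,\qquad\alpha=1/n,\qquad s=\lceil\sqrt m\rceil.\tag{6}$$
Compute $\widehat Q$ from the second half, choose $P$ minimizing $\operatorname{dist}(P\circ\widehat Q,Z')$, and return $h_P$.

For fixed $k$, the quantities $T,N,H$ are polylogarithmic in $m$. For all large $m$, the assumptions of Theorem 10 hold and $4\alpha<\gamma(Z)$. Moreover, $N\delta_0^n\to0$, and for each fixed $\delta$ the bounds in (2) and Lemma 13 tend to zero. None of these bounds depends on $f$ or $\mathcal D$.

With probability tending to one, $K\in\mathcal K(Z)\subseteq\mathcal K(Z')$, and then $P\circ\widehat Q\in Z'$. By Lemma 13, the algorithm is a $Z'$-learner. ∎

**Proof of Proposition 14.** We may assume that both labels occur in $S$. Put $J=\{1,2\}$ and $\alpha=\gamma/6$. Maintain an interval $I\ni w$, initially $[0,1]$, and let $u$ be its midpoint. Call $\mathcal A$ on $u\mathcal D_{J,1}+(1-u)\mathcal D_{J,2}$. If the output $h$ has an informative test, perform an update.

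Otherwise, let $p=p^h_J$. By (4), the matrix $p\,(u,1-u)$ is within $3\alpha$ of $Z$. Hence (5) gives
$$\frac\gamma2\le w(1-w)-wp_1(1-u)-(1-w)p_2u=(w-u)(p_2-w).$$
So $w$ lies strictly between $u$ and $p_2$, and we keep the half of $I$ on the side of $p_2$. The inequality also gives $|w-u|\ge\gamma/2$. This case can therefore occur only while $|I|\ge\gamma$, hence at most $1+\log_2(1/\gamma)$ times.

By the proof of Lemma 11, $J$ is resolved after at most $1+72\gamma^{-2}\ln m$ updates. All lists are then singletons, and $L$ is a classifier consistent with $S$. ∎

### A.2 Missing Proofs of Section 4

**Proof of Lemma 16.** By Hoeffding's inequality and a union bound, with the stated probability every batch has more than $(1-1/k)n$ good calls. Fix $J$ with $a_J>0$. The set
$$\{p\in\Delta_{\mathcal Y}:\operatorname{dist}(p\tilde q_J^\top,\operatorname{conv}(Z))\le3\alpha\}$$
is convex. By (4), it contains $p_J^{h_t}$ for each good call $t$. By Theorem 15 with $r=k-1$, it contains $p_J$.

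Consequently, $p_J(\widehat q_J/a_J)^\top$ is within $4\alpha$ of $\operatorname{conv}(Z)$. The matrix $P\circ\widehat Q$ is the convex combination of these matrices with weights $a_J$, so it satisfies the same bound. ∎

**Proof of Theorem 8.** If $\delta_0<1/k$, run Algorithm 2 with the parameters (6). The failure probability in Lemma 16 tends to zero, as do $\alpha$ and the bounds in (2) and Lemma 13. These limits are uniform in $f$ and $\mathcal D$, so we obtain a $\operatorname{conv}(Z)$-learner.

Now let $\delta_0\ge1/k$, and let $\mathcal A$ output a uniformly random constant classifier. Define the convex monotone guarantees
$$Z_i=\{M:M(i,j)=0\text{ for all }j\ne i\}.$$
Every constant other than $i$ satisfies $Z_i$. Thus $\mathcal A$ is a $(\delta_0,Z_i)$-learner for $\mathcal Y^{\mathcal X}$, for each $i$.

An amplifier $B$ would make the single algorithm $B^{\mathcal A}$ a $Z_i$-learner for every $i$. Taking the largest of the $k$ sample bounds and a union bound, $B^{\mathcal A}$ would PAC learn $\mathcal Y^{\mathcal X}$. This contradicts the no-free-lunch theorem, which is also a special case of Theorem 17(2). ∎

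### A.3 Missing Proofs of Section 5

**Proof of Theorem 17.** For item 1, let $L=J$ on $\mathcal X_J$, so that $\operatorname{miss}(L)=0$. Apply Lemma 13 and choose dice with $P\circ\widehat Q\in Z$.

For item 2, suppose that a profile $Q$ on $K$ has $g=\operatorname{dist}(C_Q,Z)>0$. Write $q_J=a_J\bar q_J$ with $a_J\ge0$ and $\bar q_J\in\Delta_J$, and put $m=m_0(g/2)$. Take shattered points $x_u$, indexed by positions $u=(J,t)$ with $t\le\ell$.

Give position $u$ the probability $\pi_u=a_J/\ell$, and let $\mathcal D$ be the resulting law of $x_u$. Draw labels $y_u\sim\bar q_J$ independently, and choose a target in the class that realizes them. Let $h$ be the learner's output on $m$ examples. Its confusion matrix is $M=\sum_u\pi_uh(x_u)e_{y_u}^\top$. Compare it with
$$M'=\sum_{J\in K}\Big(\frac1\ell\sum_{t\le\ell}h(x_{J,t})\Big)q_J^\top\in C_Q .$$

Condition on the sampled positions, their labels and the learner's randomness. This fixes $h$, while the unsampled labels keep their independent distributions. The sampled positions contribute at most $2m/\ell$ to $\|M-M'\|$. In each entry, the other positions contribute a centered sum of variance at most $\sum_u\pi_u^2\le1/\ell$. Therefore
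$$\mathbb E\|M-M'\|\le\frac{2m}\ell+\frac{k^2}{\sqrt\ell}.$$

The event $\operatorname{dist}(M,Z)\le g/2$ forces $\|M-M'\|\ge g/2$. By Markov's inequality, its probability is below $1-\delta_0$ for large $\ell$. The same then holds for some fixed target, contradicting the learner's guarantee. ∎

### A.4 Learnable Classes

**Proof of Theorem 9.** Necessity is Theorem 17(2). For sufficiency, note that there are finitely many complexes, and that failure of the shattering condition at $\ell$ implies failure at all larger values. So we can fix one $\ell$ at which it fails for every complex not shattered by $\mathcal F$. Put $s=\ell2^k$ and $\alpha=k^{-s}/s$, and keep scores on $S$ as in Section 3.

We claim that an informative test exists whenever the current complex $K$ is not shattered. Order the at most $s$ positions $u=(J,t)$ with $J\in K$ and $t\le\ell$, and draw independent uniform labels $y_u\in J$. In experiment $r$, draw points independently given the labels: $x_u\sim\mathcal D_{J,\min J}$ for the first $r$ positions, and $x_u\sim\mathcal D_{J,y_u}$ for the rest. Consider the probability that some member of $\mathcal F$ agrees with all the pairs $(x_u,y_u)$.

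In experiment $0$ this probability is $1$, because the target agrees with them. In the last experiment the labels are independent of the points, and every array of points has an unrealizable labeling. The probability is then at most $1-k^{-s}$. So it drops by at least $\alpha$ between two consecutive experiments, which differ at a single position $u=(J,t)$.

By averaging, fix all the labels and all the other points so that the drop is still at least $\alpha$. Let $\varphi(x)$ indicate that the labeled array is realizable when $x_u=x$. Then
$$\mathbb E_{\mathcal D_{J,y_u}}\varphi-\mathbb E_{\mathcal D_{J,\min J}}\varphi\ge\alpha,$$
which proves the claim.

Such an update is specified by at most $s$ sample points and a tag. The tag records the number of points, the labels and $(J,j,j')$, so the number of tags does not depend on $m$. Perform these updates until $K$ is shattered, and hence belongs to $\mathcal K(Z)$. By Lemma 11 this takes $O(\log m)$ updates, and by Lemma 12 the miss probability tends to zero in probability, uniformly in $f$ and $\mathcal D$. Finally, apply Lemma 13 with dice satisfying $P\circ\widehat Q\in Z$. ∎

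### A.5 Structure of the Hierarchy

**Proof of the last assertion of Theorem 4.** A profile on a subcomplex of $K$ is also a profile on $K$. So $\mathcal K(Z)$ is closed under taking subcomplexes.

Conversely, let $\mathfrak K$ be any family with this property. For each $K\notin\mathfrak K$, choose a profile $Q^K$ that is positive on all pairs $j\in J\in K$, in such a way that the label marginals $q^K=\sum_Jq_J^K$ are distinct. This is possible because a one-point support determines $K$, and any other marginal can be perturbed by moving mass between singletons.

Let $\rho>0$ be smaller than all these positive entries, and smaller than half the distance between any two of the marginals. Define the closed set
$$Z=\{M:\operatorname{dist}(M,C_{Q^K})\ge\rho\text{ for all }K\notin\mathfrak K\}.$$
For small $\rho$ it is nonempty, as it contains any fixed matrix whose column sums differ from every $q^K$. Clearly $\mathcal K(Z)\subseteq\mathfrak K$.

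Now let $Q$ be a profile on some $K'\in\mathfrak K$, with label marginal $q$. Every matrix in $C_Q$ has column sums $q$. It therefore satisfies the constraint for $K$ unless $\|q-q^K\|<\rho$, which holds for at most one $K$. If there is no such $K$, then $C_Q\subseteq Z$.

Otherwise $K\not\subseteq K'$, so pick $J\in K\setminus K'$. No $I\in K'$ contains $J$. Let the die of $I$ output a fixed label of $J\setminus I$. The resulting $M\in C_Q$ vanishes on the set $\{(i,j):i\notin J\text{ or }i=j\}$. Every matrix in $C_{Q^K}$ gives this set mass at least $\min_{j\in J}Q^K(J,j)\ge\rho$, from the term of $J$ alone. Hence $M\in Z$, and so $K'\in\mathcal K(Z)$. ∎

**Proof of Corollary 5.** The attainable complexes of PAC learning are those that consist of singletons. By Theorem 4, $Z$ is therefore boostable exactly when no complex $\{\{a\},\{b\},\{a,b\}\}$ belongs to $\mathcal K(Z)$. This complex belongs to $\mathcal K(Z)$ if and only if each $q\in\Delta_{\{a,b\}}$ has a $p$ with $pq^\top\in Z$. For necessity, use profiles concentrated on $\{a,b\}$. For sufficiency, use the same die on all three lists. ∎

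To recover the criterion of [2], let $k=2$ and let $Z$ be generated by a closed set $E$. Some $p$ satisfies $p_1q_2\le z_1$ and $p_2q_1\le z_2$ exactly when $q\cdot z\ge q_1q_2$. Also, $\min_{z\in\mathcal C}q\cdot z=q_1q_2$. So $Z$ is boostable if and only if some $q\in\Delta_2$ has $\max_{z\in E}q\cdot z<\min_{z\in\mathcal C}q\cdot z$. Since $\mathcal C$ is compact, convex and upward closed, this is equivalent to $\operatorname{conv}(E)\cap\mathcal C=\emptyset$.

**Proof of Proposition 6.** *Item 1.* Profiles concentrated on one list show that every attainable complex is contained in $K_Z$. Conversely, given a profile on $K_Z$, choose $p_J$ with $p_Jq_J^\top/\|q_J\|\in Z$ whenever $q_J\ne0$. Then $P\circ Q\in Z$ by convexity.

*Item 2.* Split $\mathcal Y$ into two nearly equal sides, and consider bipartite graphs $\Gamma$ between them. View each graph as a complex containing all singletons. Let $Z_\Gamma$ consist of the matrices whose off-diagonal support lies on edges of $\Gamma$. For a nonempty family $\mathcal G$ of such graphs that is closed under deleting edges, the guarantee $Z=\bigcup_{\Gamma\in\mathcal G}Z_\Gamma$ is monotone.

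Every $\Gamma\in\mathcal G$ is attainable, by predicting a member of each list. Conversely, suppose that a bipartite graph $\Gamma'$ between the two sides is attainable. For a profile $Q$ of full support on $\Gamma'$, some dice give $P\circ Q\in Z_\Gamma$ with $\Gamma\in\mathcal G$. Let $\{a,b\}$ be an edge of $\Gamma'$, and let $c$ be in the support of its die. Then $c$ is equal or adjacent in $\Gamma$ to each of $a$ and $b$. As $a$ and $b$ lie on opposite sides, $c\in\{a,b\}$, and so $\{a,b\}\in\Gamma$. Thus $\Gamma'\in\mathcal G$.

Distinct families $\mathcal G$ therefore give inequivalent guarantees. With $r=\lfloor k^2/4\rfloor$, there are at least $2^{\binom r{\lceil r/2\rceil}}$ such families.

*Item 3.* Let $Z^j$ consist of the matrices whose off-diagonal entries vanish outside column $j$ and are at most $1/k$ in that column. Put $Z=\bigcup_jZ^j$.

Let $q$ be uniform on $\{a,b\}$ and suppose that $pq^\top\in Z$. One of the two columns, say $a$, has no errors, which forces $p=e_a$. The $(a,b)$ entry is then $1/2>1/k$, a contradiction. By Corollary 5, $Z$ is boostable.

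On the other hand, the uniform die $p$ satisfies $pe_j^\top\in Z^j$ for every $j$. Hence $pq^\top=\sum_jq_j\,pe_j^\top\in\operatorname{conv}(Z)$ for every $q\in\Delta_{\mathcal Y}$, so $\operatorname{conv}(Z)$ is trivial. ∎
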